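# Secrecy Capacities of Directed and Undirected Canonical Combination Networks with One Eavesdropping Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secure multicast over an $(m,h)$ canonical combination network (CCN), $m>h\ge2$, when a passive adversary observes one relay. Nodes have private randomness and follow a fixed schedule. Mishra, Fragouli, Prabhakaran and Diggavi gave inner and outer bounds for this problem. We find the secrecy capacity of every directed and every undirected CCN. The directed capacity is $(h-1)^2/h$. The undirected capacity is $h-1$ when $h\ge3$ and $m\ge h+2$, and is given by explicit, strictly smaller expressions otherwise. We also find the capacity against $k$ colluding relays, for directed CCNs with $k\le\min\{h/2,m-h\}$ and for undirected CCNs with $h\ge k+2$ and $m\ge h+2k$. For bidirected CCNs with one eavesdropping relay, we reduce the gap between the bounds from $1$ to $1/\binom{m-1}{h-1}$.

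## I. Introduction

Suppose that a secret must reach many receivers through relays, any one of which may be listening. A relay that performs network coding sees more than it forwards, so its inputs need protection, and the keys that protect them consume capacity. We ask exactly how much of this cost can be recovered when edges may also be used backwards.

For multicast over acyclic networks with source-generated keys, the effect of tapping any $k$ edges is well understood [2]. Untrusted coding nodes and restricted wiretap sets were studied in [3], [4]. Mishra et al. [1] showed that feedback helps against a node adversary. For a directed CCN with $m$ coding points and mincut $h$, they proved the outer bound $(h-1)^2/h$ and matched it for $h=2$, for $m=h+1$, and for $h=3$, $m\le6$. For an undirected CCN they placed the capacity between $(h-1)\frac{m-h+1}{m-h+2}$ and $h-1$.

To our knowledge these are still the best bounds for CCNs. The reverse-edge cut-set bound of [5] concerns a single receiver. Share dissemination [6] and key-cast [7] also treat node adversaries, but the optimal-rate result of [7] requires every node to be well connected to the source. For networks with poorly connected nodes, such as CCNs, it provides achievable rates. The results of [8] on undirected networks concern one-shot feasibility with tapped edges.

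We close both gaps for all $m>h\ge2$. It follows that the undirected capacity always exceeds the directed one, which [1] showed for $m\ge2h-1$. Over the parameter ranges stated in the abstract, we also treat $k$ colluding relays. The exact bidirected capacity, and the case $k\ge2$ outside those ranges, remain open.

Several of our tools are borrowed. Zero-sum pads appear in [1], [3], [4], and polynomial pads are Shamir's [9]. The signals in (6) have the form used in cross subspace alignment [10]. Generic coefficients and the use of a delay variable on cycles follow [11]. Tracking a measure of dependence symbol by symbol is the method of dependence balance [12], [14] and of secret key converses [13]. Our contribution is the resulting schemes and the outer bounds that match them.

Section II fixes the model, and Section III illustrates the main ideas. Section IV treats directed CCNs. Section V treats undirected and bidirected CCNs, with the case $h=2$ completed in the Appendix.

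## II. Notation and setup

*Canonical combination networks:* An $(m,h)$-CCN has a source $S$ and relays $S_1,\dots,S_h$, $A_1,\dots,A_m$, $B_1,\dots,B_m$. Its edges are

- $S\to S_i$ and $S_i\to A_i$, for $i\le h$;
- $S_i\to A_j$, for $i\le h<j$;
- $A_j\to B_j$, for all $j$.

In addition, each $h$-subset of the $B_j$ feeds its own receiver. The $n=m-h$ nodes $A_j$ with $j>h$ are the *non-trivial* coding nodes. The source and the receivers are *terminals*. In the *undirected* CCN each edge may be used in either direction. The *bidirected* CCN has an extra reverse edge for every edge. Throughout, $m>h\ge2$.

*Protocols:* We use the model of [1].

- An edge carries at most one symbol of a finite field $\mathbb F$ per round. The order and directions of the transmissions are fixed in advance.
- Nodes have independent private randomness. Their operations may be nonlinear.
- Every receiver recovers the message $W$ with zero error.
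- A *$k$-node adversary* sees everything known to any $k$ relays. Its view must be independent of $W$.

Entropies are to base $|\mathbb F|$. An $N$-round protocol has rate $H(W)/N$, and the *secrecy capacity* is the supremum of the rates. We may assume that $\mathbb F$ is large, since an extension field can be simulated at the same rate. A scheme that uses each edge at most $N$ times, in any fixed order, may be counted as an $N$-round scheme. Indeed, pipelining many independent copies adds only a bounded number of rounds.

*Transcripts:* Let $U_e$ be the symbols sent so far on edge $e$, and $V_u$ those sent so far on all edges at node $u$. The crypto-inequality [15] says that the independent inputs of two interacting parties remain independent given their transcript. Apply it to $u$ and the rest of the network. If $u$ is about to send the symbol $M$, then

$$H(M\mid V_u)=H(M\mid\text{all earlier symbols}).\tag{1}$$

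If $u\ne S$, we may also condition on $W$ on the right. The same independence, with decodability, shows that at the end of the protocol

$$H(W\mid V_t)=0\quad\text{for every terminal }t.\tag{2}$$

*Precoding:* Our schemes transport an arbitrary data vector $Z$. The following form of the precoding in [2] makes them secure. A *form* means an $\mathbb F$-linear function of the data.

**Lemma 1.** Suppose that each receiver can compute $a$ linearly independent forms in $Z$. Suppose also that the distribution of each adversary's view depends on $Z$ only through at most $b\le a$ forms. If $\mathbb F$ is large enough, then $a-b$ symbols can be multicast securely.

*Proof:* Put $Z=GW+G'K$, with $W\in\mathbb F^{a-b}$ and a uniform key $K\in\mathbb F^b$. A receiver with forms $FZ$ decodes if $F[G\ G']$ is invertible. An adversary with independent forms $EZ$ learns nothing if $EG'$ has full row rank. Each condition holds outside the zero set of a nonzero polynomial in the entries of $G,G'$. Over a large field, all of them can be met together. ∎

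We use the last argument repeatedly. To show that *generic* coefficients give every receiver a certain rank, it suffices to exhibit suitable coefficients for each receiver separately.

## III. Illustrating examples

In both examples the adversary sees one relay, and $S_i$ has received a data symbol $Z_i$.

*Pads that align:* Let $S_i$ draw one key $r_i$ and send $a_{ij}Z_i+r_i$ to every non-trivial node $A_j$. Node $A_j$ learns nothing about the data, and forwards the sum of its inputs. All these sums contain the same noise $\sum_i r_i$. With generic $a_{ij}$, each receiver therefore obtains at least $h-1$ forms, and Lemma 1 gives rate $h-2$ without feedback.

*Pads that cancel:* Now let $h\ge3$, and suppose that $A_j$ sees $Y_{ij}=Z_i+(\lambda_i-\lambda_j)r_i$ for each $i$, with distinct constants $\lambda_1,\dots,\lambda_m$. Suppose that $\sum_iY_{ij}=0$ at two non-trivial nodes. Subtracting the two equations gives $\sum_ir_i=0$. Then *every* non-trivial node can compute the noiseless form $\sum_iZ_i/(\lambda_i-\lambda_j)$. One of the two nodes can enforce its equation by choosing $Y_{1j}$ and sending it backwards. The other can do the same with $Y_{2j}$. These two choices depend on each other, but one unit of delay will remove the circularity.

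**Intuition.** A symbol sent backwards can do the work of the forward symbol that it replaces, so feedback need not cost a separate phase. The second example needs two non-trivial nodes and a third key to hide the data. When $m=h+1$ or $h=2$, one of these is missing, and we will see that some rate must then be lost.

## IV. Directed CCN with a $k$-node adversary

We begin with the case without feedback.

**Theorem 1.** Let $1\le k\le\min\{h/2,\,m-h\}$. The secrecy capacity of the directed $(m,h)$-CCN against a $k$-node adversary is

$$\frac{(h-k)^2}{h}.$$

In particular, against a 1-node adversary it is $(h-1)^2/h$ for all $m>h\ge2$.

For $k=1$ the outer bound is Theorem 1 of [1]. The scheme below uses private randomness at the nodes $S_i$.

*Proof:* We give the outer bound and then the scheme.

*Outer bound:* Fix $k$ non-trivial nodes. Let $Z_i$ be everything that $S_i$ receives, let $Y_i$ be everything that it sends to these nodes, and put $v_i=I(Z_i;Y_i)$.

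For a $k$-subset $\mathcal I$ of $\{1,\dots,h\}$, consider the receiver served by the fixed nodes and by $B_i$, $i\in\mathcal I^c$. Its view is a function of $(Z_{\mathcal I^c},Y_{\mathcal I})$ and of randomness independent of $(W,Z,Y_{\mathcal I})$. Hence $H(W\mid Z_{\mathcal I^c},Y_{\mathcal I})=0$. Secrecy at the fixed nodes gives

$$H(W)=H(W\mid Y_{1:h})\le\sum_{i\notin\mathcal I}H(Z_i\mid Y_i)\le\sum_{i\notin\mathcal I}(N-v_i).\tag{3}$$

Next choose a $k$-subset $\mathcal I'\subseteq\mathcal I^c$. Then

$$H(W)\overset{(a)}=I(W;Z_{\mathcal I^c}\mid Z_{\mathcal I'})+I(W;Y_{\mathcal I}\mid Z_{\mathcal I^c})\overset{(b)}\le(h-2k)N+\sum_{i\in\mathcal I}v_i.\tag{4}$$

Here (a) uses secrecy at the nodes $S_i$, $i\in\mathcal I'$. Step (b) uses $I(W,Z;Y_{\mathcal I})\le\sum_{i\in\mathcal I}v_i$, which holds because each $Y_i$ is generated from $Z_i$ with independent randomness.

Average over $\mathcal I$, and add $k$ times (3) to $h-k$ times (4). The $v_i$ cancel, leaving $hH(W)\le(h-k)^2N$.

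*Scheme:* Take $N=h$ and distinct $\theta_j\in\mathbb F$.

1. The source sends $Z_i\in\mathbb F^h$ to $S_i$, which passes it on to $B_i$.
2. Node $S_i$ draws a uniform polynomial $r_i$ of degree less than $k$ with coefficients in $\mathbb F^{h-k}$. To each non-trivial $A_j$ it sends one form in $Z_i$ in the clear, and a padded vector $E_{ij}Z_i+r_i(\theta_j)\in\mathbb F^{h-k}$.
3. Node $A_j$ sends $B_j$ the sum of its padded vectors, and $k$ combinations of its $h$ clear symbols.
4. Each $B_j$ forwards its $h$ symbols to its receivers.

The forms, the combinations and the matrices $E_{ij}$ are generic.

*Decodability:* A receiver served by $s$ non-trivial nodes lacks $Z_i$ for $i$ in some set $\mathcal I$ of size $s$. We exhibit coefficients that give it at least $h^2-k(h-k)$ forms in total.

If $s\le k$, let each of the $s$ nodes forward its $s$ clear symbols from $\mathcal I$. The receiver then has $h^2-s(h-s)$ independent forms. This suffices because $s\le k\le h/2$.

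If $s>k$, let each node forward $k$ clear symbols from $\mathcal I$. These give $sk$ forms, at most $h$ in any one $Z_i$, so they can be made independent. The padded sums at $k$ of the nodes allow the receiver to eliminate the polynomial $\sum_ir_i$. Setting $E_{ij}=0$ at those nodes leaves $(s-k)(h-k)$ further forms, which can be chosen freely. The total is $h(h-s)+sk+(s-k)(h-k)=h^2-k(h-k)$.

*Secrecy:* We may assume that the adversary holds only nodes $S_i$ and non-trivial nodes $A_j$, since each other relay knows no more than one of these. If $S_i$ is not held, its pads at up to $k$ points are independent and uniform. The view therefore depends on $Z$ through at most $h$ forms per node held.

Lemma 1 delivers $h^2-k(h-k)-kh=(h-k)^2$ symbols in $h$ rounds. ∎

## V. Undirected and bidirected CCN

Table I compares our results for a 1-node adversary with those of [1].

**Table I. Secrecy capacity against a 1-node adversary, $m>h\ge2$**

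| CCN | Bounds in [1] | This paper |
|---|---|---|
| Directed | at most $\frac{(h-1)^2}{h}$, tight in special cases | exactly $\frac{(h-1)^2}{h}$ |
| Undirected | between $(h-1)\frac{m-h+1}{m-h+2}$ and $h-1$ | exactly (5) |
| Bidirected | between $h-1$ and $h$ | at most $h-1+1/\binom{m-1}{h-1}$ |

### A. Undirected CCN

**Theorem 2.** Let $m>h\ge2$. The secrecy capacity of the undirected $(m,h)$-CCN against a 1-node adversary is

$$\begin{cases}h-1,& h\ge3,\ m\ge h+2,\\[4pt](h-1)\left(1-\dfrac1{h^2+h-1}\right),& m=h+1,\\[8pt]1-\dfrac{2}{3(m-1)(m-2)},& h=2,\ m\ge4.\end{cases}\tag{5}$$

Thus the inner bound of [1] is never tight for $m>h$, and its outer bound is tight exactly in the first case. For the butterfly network $(m,h)=(3,2)$, the capacity is $4/5$, where the earlier bounds were $2/3$ and $1$.

The first case of (5) is the case $k=1$ of the next result.

**Theorem 3.** Let $k\ge1$, $h\ge k+2$ and $m\ge h+2k$. The secrecy capacity of the undirected $(m,h)$-CCN against a $k$-node adversary is $h-k$.

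Where Theorems 1 and 3 both apply, feedback multiplies the capacity by $h/(h-k)$. For $h=2k\ge4$ and $m\ge4k$, it doubles the capacity.

*Proof:* For the outer bound, tap $k$ neighbors of one receiver. By (2) and secrecy, its other $h-k$ edges must carry entropy at least $H(W)$.

*Scheme:* We work over $\Lambda=\mathbb F[D]/(D^N)$. Round $\ell=0,\dots,N-1$ carries the coefficient of $D^\ell$ in each signal.

Fix disjoint $k$-sets $\mathcal J_1,\mathcal J_2$ of non-trivial indices, and distinct nonzero $\theta_2,\dots,\theta_m\in\mathbb F$. Put

$$\lambda_1=0,\qquad\lambda_j=\theta_jD\ \ (j\in\mathcal J_2),\qquad\lambda_j=\theta_j\ \ (\text{all other }j).$$

A difference $\lambda_i-\lambda_j$ with $i\neq j$ is a unit of $\Lambda$ unless both indices lie in $\mathcal J_2\cup\{1\}$.

Node $S_i$ will hold $Z_i\in\Lambda$ and a polynomial $r_i\in\Lambda[x]$ of degree less than $k$. For $j>h$, the edge between $S_i$ and $A_j$ will carry

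$$Y_{ij}=Z_i+(\lambda_i-\lambda_j)\,r_i(\theta_j).\tag{6}$$

Each round proceeds as follows.

1. The source sends $Z_i$ to $S_i$. For $i\ge3$, node $S_i$ draws $r_i$ uniformly and sends $Y_{ij}$ to every non-trivial node.
2. Node $S_1$ sends $Y_{1j}=Z_1-\theta_jD\,r_1(\theta_j)$ to $A_j$ for $j\in\mathcal J_2$. Because of the factor $D$, this needs $r_1$ only up to the previous round.
3. Each $A_j$, $j\in\mathcal J_2$, sends $Y_{2j}=-\sum_{i\ne2}Y_{ij}$ backwards to $S_2$. Node $S_2$ solves these $k$ instances of (6) for $r_2$ by interpolation. It then sends $Y_{2j}$ to the other non-trivial nodes.
4. Each $A_j$, $j\in\mathcal J_1$, sends $Y_{1j}=-\sum_{i\ne1}Y_{ij}$ backwards to $S_1$. Node $S_1$ likewise solves for $r_1$. It then sends $Y_{1j}$ to the non-trivial nodes outside $\mathcal J_1\cup\mathcal J_2$.
5. For $i\le h$, the signal $Z_i$ is forwarded through $B_i$ to the receivers. For $j>h$, node $A_j$ forwards through $B_j$ the signal
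$$T_j=\sum_{i\le h}Y_{ij}\prod_{l\le h,\ l\ne i}(\lambda_l-\lambda_j).$$

Every edge is used once per round. Steps 3 and 4 divide only by units, so they are causal.

*Cancellation:* Let $P=\sum_i(Z_i+\lambda_ir_i)$ and $Q=\sum_ir_i$. Both have degree less than $k$ in $x$. Steps 3 and 4 ensure that

$$P(\theta_j)-\lambda_jQ(\theta_j)=\sum_iY_{ij}=0,\qquad j\in\mathcal J_1\cup\mathcal J_2.$$

We claim that $P=Q=0$. Otherwise, let $\bar P,\bar Q\in\mathbb F[x]$ be their coefficients at the lowest power of $D$ occurring in either. The equations for $\mathcal J_2$ give $\bar P=0$. Those for $\mathcal J_1$ then give $\bar Q=0$, a contradiction.

Conversely, given $Z$ and $r_3,\dots,r_h$, the equations $P=Q=0$ determine $r_1$ and $r_2$. Hence, given $Z$, the tuple $r=(r_1,\dots,r_h)$ is uniform on the solutions of $P=Q=0$.

*Decodability:* Define

$$g(x)=\sum_{i\le h}Z_i\prod_{l\le h,\ l\ne i}(\lambda_l-x).$$

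Since $Q=0$, we have $T_j=g(\lambda_j)$. For $i\le h$, the value $g(\lambda_i)$ is a nonzero constant times $Z_i$. So $Z\mapsto g$ is a bijection onto the polynomials of degree less than $h$, and each receiver sees $g$ at $h$ of the points $\lambda_j$.

The corresponding Vandermonde determinant in $\mathbb F[D]$ is divisible by $D$ at most $\binom{k+1}2$ times. By the Smith normal form, the kernel of this map on $\Lambda^h$ has $\mathbb F$-dimension at most $\binom{k+1}2$. Each receiver thus has at least $hN-\binom{k+1}2$ independent forms.

*Secrecy:* As before, it suffices to consider nodes $S_i$, $i\in\mathcal I$, and non-trivial nodes $A_j$, $j\in\mathcal J$, with $|\mathcal I|+|\mathcal J|\le k$. Their view is determined by $(Z_i,r_i)_{i\in\mathcal I}$ and $(Y_{ij})_{i\le h,\,j\in\mathcal J}$. For $j\in\mathcal J$, set

$$\xi_{ij}=-\frac{Z_i}{\lambda_i-\lambda_j}\quad(2\le i\le h),\qquad\xi_{1j}=-\sum_{i\ge2}\xi_{ij}.$$

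Consider the data vectors $Z$ that satisfy the following conditions.

- For each $i\in\mathcal I$, $Z_i=0$.
- For each $j\in\mathcal J$, $\xi_{1j}=0$ if $1\in\mathcal I$, and $Z_1+(\lambda_1-\lambda_j)\xi_{1j}=0$ otherwise.

These conditions amount to the vanishing of at most $kN$ forms. They imply $Z_i+(\lambda_i-\lambda_j)\xi_{ij}=0$ for all $i\le h$ and $j\in\mathcal J$. Hence, for $j\in\mathcal J$,

$$\sum_i\xi_{ij}=0,\qquad\sum_i(Z_i+\lambda_i\xi_{ij})=0,\qquad\xi_{ij}=0\ \ (i\in\mathcal I).\tag{7}$$

At $k-|\mathcal J|$ further non-trivial indices $j$, choose any solution of (7). One exists because $h-|\mathcal I|\ge2$.

Interpolate polynomials $r_i$ with $r_i(\theta_j)=\xi_{ij}$ at these $k$ points. By (7), $P=Q=0$, and $r_i=0$ for $i\in\mathcal I$. Also $Y_{ij}=0$ for all $j\in\mathcal J$. So the pair $(Z,r)$ gives the all-zero view.

Adding this pair maps the solutions for any data $Z'$ bijectively onto those for $Z'+Z$, without changing the view. The distribution of the view therefore depends on the data only through the $kN$ forms above.

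Lemma 1 delivers $(h-k)N-\binom{k+1}2$ symbols in $N$ rounds. Let $N\to\infty$. ∎

The other two cases of Theorem 2 need a stronger outer bound. The idea is that a terminal can correlate its neighbors only to the extent that the rate falls short of $h-1$. For an $N$-round protocol secure against a 1-node adversary, put

$$\Delta=(h-1)N-H(W).$$

Inside entropies, a set of relays will stand for the symbols on all edges that touch it.

Partition the relays into sets $X_0,\dots,X_p$, and let $C_0=\emptyset$. For each $a\ge1$, choose a *parent* $b<a$ and a set $C_a\subseteq X_b\cup C_b$. Call $\mathcal B_a=X_a\cup C_a$ a *bag*. An edge between two relays is *uncovered* if no bag contains both of its ends. A terminal is *uncovered* if no bag contains all its neighbors.

**Lemma 2.** In the undirected CCN, if $q$ edges and $f$ terminals are uncovered, then

$$\sum_{a=1}^pI(X_a;X_{0:a-1}\mid C_a)\le qN+f\Delta.$$

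*Proof:* Every edge at a terminal $t$ is seen by a relay. By (2) and secrecy, $H(V_t)\ge H(U_e)+H(W)$ for each such edge $e$. Hence

$$\tau_t:=\sum_{e\ni t}H(U_e)-H(V_t)\le\Delta.\tag{8}$$

By the chain rule, $\tau_t$ is the sum of the nonnegative terms $H(M\mid U_e)-H(M\mid V_t)$ over all symbols $M$ on edges $e$ at $t$. In each term, the transcripts are taken just before $M$ is sent.

Every edge touches a relay, so the left side of the lemma equals

$$\Phi=\sum_{a=0}^p\big[H(\mathcal B_a)-H(C_a)\big]-H(\text{all symbols}).$$

Initially $\Phi=0$. We bound its increase when a symbol $M$ is sent on an edge $e$.

Call $a$ a *top* if $\mathcal B_a$ touches $e$ but $C_a$ does not. Then $X_a$ contains an end of $e$, so there are at most two tops. If there are two, then $e$ is uncovered. To see this, let its ends be $u\in X_a$ and $v\in X_b$ with $a<b$, and suppose that both lie in a bag $\mathcal B_c$. Following parents from $c$, the relay $u$ stays in every bag until we reach $a$, and $v$ stays until we reach $b$. We reach $b$ first, so $u\in C_b$, and $b$ is not a top.

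The $a$th bracket in $\Phi$ changes as follows.

- If $a$ is a top, it increases by $H(M\mid\mathcal B_a)\le1$.
- If $C_a$ touches $e$, it changes by $H(M\mid\mathcal B_a)-H(M\mid C_a)\le0$.
- Otherwise it does not change.

Take any bag $\mathcal B_c$ that touches $e$, and follow parents to the first top. Each $C_a$ lies in its parent's bag, so the changes along this path telescope to at most $H(M\mid\mathcal B_c)$. Thus $\Phi$ increases by at most

$$H(M\mid\mathcal B_c)-H(M\mid\text{all earlier symbols}),\tag{9}$$

plus $1$ if $e$ is uncovered.

If the sender is a relay or a covered terminal, choose a bag that sees all its edges. Then (9) vanishes by (1). If the sender is an uncovered terminal $t$, then (9) is at most $H(M\mid U_e)-H(M\mid V_t)$, again by (1). Summing over all symbols and using (8) proves the lemma. ∎

*Proof of Theorem 2:* Theorem 3 gives the first case, and the Appendix gives the third. Here we take $m=h+1$. Write $R_l$ for the receiver that is not adjacent to $B_l$.

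*Outer bound:* Let $\Gamma_i=\{S_i,A_i,B_i\}$ for $i\le h$, and $\Gamma_m=\{B_m\}$. For each $i\le h$, apply Lemma 2 with

$$X_1=\Gamma_i,\qquad C_1=\{A_m\}\cup\Gamma_1\cup\dots\cup\Gamma_{i-1},$$

and with $X_0$ consisting of all relays outside $\Gamma_i$.

No edge is uncovered. An uncovered terminal has a neighbor in $\Gamma_i$ and another in some $\Gamma_l$ with $l>i$. The number $f_i$ of such terminals is at most $h+1$ for $i<h$, and equals $h-1$ for $i=h$. Therefore

$$H(W)\overset{(a)}=\sum_{i=1}^hI(W;\Gamma_i\mid A_m,\Gamma_{1:i-1})\overset{(b)}\le\sum_{i=1}^hf_i\Delta\le(h-1)(h+2)\Delta.$$

Step (a) uses secrecy at $A_m$ and (2) for $R_m$. Step (b) uses Lemma 2, noting that $X_0$ determines $W$ by (2) for $R_i$. Substituting for $\Delta$ gives

$$\frac{H(W)}N\le(h-1)\,\frac{h^2+h-2}{h^2+h-1}.$$

*Scheme:* Put $N=h^2+h-1$ and $d=h-1$. The data are $Z_1\in\mathbb F^{N-d}$ and $Z_2,\dots,Z_h\in\mathbb F^N$. All forms below are generic.

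1. Each $Z_i$ travels through $S_i$, $A_i$ and $B_i$ to the receivers adjacent to $B_i$.
2. The source sends $d$ forms in $Z$ along the path $S,S_1,A_m,B_m$.
3. Each $S_i$ sends a vector of $h$ forms in $Z_i$ to $A_m$. Node $A_m$ sends the sum of these vectors to $B_m$.
4. Receiver $R_m$ knows $Z$, and sends $d$ forms in $Z$ back to $B_1$. For $l\le h$, receiver $R_l$ sends $d$ forms in $(Z_i)_{i\ne l}$ back to $B_m$.
5. Nodes $B_1$ and $B_m$ forward each symbol from steps 2–4 to every adjacent receiver except the one, if any, that sent it.

Nodes $S_1$ and $B_1$ each receive $(N-d)+d$ symbols. Node $A_m$ receives $h^2+d=N$, and $B_m$ receives $d+h+hd=N$. Thus no relay receives more than $N$ symbols, and no edge carries more than $N$.

For $l\le h$, receiver $R_l$ lacks only $Z_l$. From $B_m$ it gets $d+h+(h-1)d=N-d$ forms whose dependence on $Z_l$ can be chosen freely. This suffices for $l=1$. For $l\ge2$, it gets $d$ more such forms from $B_1$.

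All receivers therefore recover the $hN-d$ data symbols. Lemma 1 with $b=N$ delivers $(h-1)(N-1)$ symbols in $N$ rounds, which matches the outer bound. ∎

### B. Bidirected CCN

Lemma 2 of [1] achieves rate $h-1$ in the bidirected CCN. The same method of tracking dependence shows that little more is possible.

**Lemma 3.** The secrecy capacity of the bidirected $(m,h)$-CCN against a 1-node adversary is at most $h-1+1/\binom{m-1}{h-1}$.

*Proof:* Let $B=B_1$, and let $\mathcal T$ be the set of its $\binom{m-1}{h-1}$ receivers. Consider

$$\Psi=\sum_{t\in\mathcal T}H(V_t\mid V_B)-H(V_{\mathcal T}\mid V_B,W).$$

Initially $\Psi=0$. At the end, $H(V_t\mid V_B)=H(W)+H(V_t\mid V_B,W)$ by (2) and secrecy, so $\Psi\ge|\mathcal T|H(W)$.

A symbol entering $t\in\mathcal T$ from a node other than $B$ raises $\Psi$ by at most $1$. A symbol sent in the opposite direction leaves $\Psi$ unchanged, by (1). A symbol $M$ on an edge at $B$ changes $\Psi$ by

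$$I(M;V_{\mathcal T}\mid V_B,W)-\sum_{t\in\mathcal T}I(M;V_t\mid V_B).$$

By (1), the first term is zero if $B$ sends $M$, and is at most $I(M;V_t\mid V_B)$ if $t$ sends it. If $A_1$ sends $M$, it is at most $1$. No other symbol affects $\Psi$. Hence $|\mathcal T|H(W)\le|\mathcal T|(h-1)N+N$. ∎

## Appendix

### A. Proof of Theorem 2 for $h=2$, $m\ge4$

Here $n=m-2\ge2$ and $\Delta=N-H(W)$. We must show that the capacity is $1-\frac{2}{3n(n+1)}$. Write $R_{ab}$ for the receiver adjacent to $B_a$ and $B_b$.

*Outer bound:* For $i\in\{1,2\}$ and $j\ge3$, define

$$\alpha_{ij}=H(W\mid S_i,A_j,B_j),\qquad\beta_{ij}=H(W\mid S_i,A_j).$$

Let $\alpha$ and $\beta$ be their averages over $(i,j)$, and put $\mu=\beta-\alpha$.

We apply Lemma 2 three times, listing the sets after $X_0$ as pairs $(X_a\mid C_a)$. By (2), $W$ is determined by $\{S_1,S_2\}$, and also by any two of the $B_j$. Once $S_1$ and $S_2$ have been listed, each later term in the lemma is therefore at least $I(W;X_a\mid C_a)$. We average each resulting inequality over all permutations of $\{1,2\}$ and of $\{3,\dots,m\}$, which are symmetries of the graph.

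*First application.* Let $X_0$ contain all relays except $A_1,B_1,A_2,B_2$. Follow it by $(A_i,B_i\mid S_i,A_3,B_3)$ for $i=1,2$. The two terms are at least $\alpha_{13}$ and $\alpha_{23}$. No edge is uncovered. The uncovered terminals are $R_{12}$ and the $R_{ij}$ with $i\le2$, $j\ge4$. Thus

$$2\alpha\le(2n-1)\Delta.\tag{10}$$

*Second application.* Let $X_0=\{S_1,S_2,A_3,\dots,A_m\}$. Follow it by

$$(A_1,B_1,B_3\mid S_1,A_3),\quad(A_2,B_2,B_4\mid S_2,A_4),\quad(B_j\mid S_2,A_j)\ \text{ for }j\ge5.\tag{11}$$

These terms are at least $\beta_{13}$, $\beta_{24}$ and $\beta_{2j}-\alpha_{2j}$, respectively. No edge is uncovered, and the terminals $S$, $R_{13}$ and $R_{24}$ are covered. Since $2\beta+(n-2)\mu=2\alpha+n\mu$, we get

$$2\alpha+n\mu\le\Big(\tbinom m2-2\Big)\Delta.\tag{12}$$

*Third application.* Let $X_0=\{S_1,A_3\}$. Follow it by $(S_2\mid A_3)$, then by $(A_j\mid S_2)$ for $j\ge4$, and then by the list (11). By secrecy at $A_3$, the first term satisfies

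$$I(S_1;S_2\mid A_3)\ge I(W;S_1\mid A_3)+I(W;S_2\mid A_3)-H(W\mid A_3)=H(W)-\beta_{13}-\beta_{23}.$$

By secrecy at $S_2$, the term for $A_j$ is at least $H(W)-\beta_{2j}$. The terms from (11) are bounded as before. The averaged sum is therefore at least $nH(W)-(n+1)\beta+2\alpha+n\mu$.

The uncovered edges are the $n-1$ edges $S_1A_j$ with $j\ge4$. The terminals $R_{13}$ and $R_{24}$ are covered. Hence

$$nH(W)-(n-1)\alpha-\mu\le(n-1)N+\Big(\tbinom m2-1\Big)\Delta.\tag{13}$$

Multiply (10) by $\frac{(n-2)(n+1)}{2n}\ge0$, multiply (12) by $\frac1n$, and add. This gives $(n-1)\alpha+\mu\le n(n-1)\Delta$. Substituting this and $H(W)=N-\Delta$ into (13) gives

$$N\le\Big(\tbinom m2+n^2-1\Big)\Delta=\tfrac32\,n(n+1)\Delta,$$

which is the required bound.

*Scheme:* Put $N=3n(n+1)$. The source sends $Z_i\in\mathbb F^N$ to $S_i$ for $i=1,2$. All forms and combinations below are generic.

1. Each non-trivial $A_j$ draws $3n$ uniform keys, and sends them to both $S_1$ and $S_2$.
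2. Each $S_i$ sends $3n$ forms in $Z_i$ to each non-trivial $A_j$ in the clear.
3. Each $S_i$ sends $A_j$ a further $3n(n-1)$ forms in $Z_i$, padded with the keys of the other $n-1$ non-trivial nodes. Node $S_1$ adds the keys and $S_2$ subtracts them. By summing, $A_j$ obtains $3n(n-1)$ *free* forms, meaning forms in $(Z_1,Z_2)$ with no restriction.
4. Node $A_j$ sends $B_j$ all its free forms, and $5n+1$ combinations of its $6n$ clear forms. This is $N-(n-1)$ symbols. For $i=1,2$, node $S_i$ sends $B_i$, through $A_i$, a total of $N-(2n+1)$ forms in $Z_i$. Each $B_a$ forwards these *primary* symbols to all its receivers.
5. Each receiver passes two primary symbols from one neighbor to the other. Receiver $R_{12}$, and each $R_{jl}$ with $j,l\ge3$, passes one in each direction. For $i\le2<j$, receiver $R_{ij}$ passes two from $B_j$ to $B_i$. The $n+3$ symbols taken from any $B_j$, $j\ge3$, are distinct free forms. This is possible because $n+3\le3n(n-1)$.
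6. Each $B_a$ forwards every symbol obtained in step 5 to all its receivers except the one that passed it.

Each edge $S_iA_j$ carries $3n+3n+3n(n-1)=N$ symbols. Each $B_a$ receives exactly $N$ symbols, and each of its edges to a receiver carries $N$.

*Secrecy:* Node $S_i$ sees $Z_i$ and independent keys. Each padded pair at $A_j$ reveals only its sum, so $A_j$ learns $6n+3n(n-1)=N$ forms. Every other relay receives at most $N$ forms. Hence Lemma 1 applies with $b=N$.

*Decodability:* Fix a receiver. For this receiver, let each $A_j$ simply forward $5n+1$ of its clear forms. The receiver then obtains $2N-2$ distinct primary symbols, whose coefficients can be chosen separately. Each is a form in $Z_1$, a form in $Z_2$, or free. They can be made linearly independent provided that at most $N$ are of each of the first two types. We check this for each kind of receiver.

- For $R_{12}$, there are $N-2n-1$ of each type.
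- For $R_{jl}$ with $j,l\ge3$, there are at most $6n\le N$ of each type.
- For $R_{1j}$, let $A_j$ omit $n-1$ forms in $Z_1$. There are then $(N-2n-1)+(2n+1)=N$ forms in $Z_1$, and $3n+1\le N$ in $Z_2$. The case of $R_{2j}$ is symmetric.

With generic coefficients, every receiver thus has $2N-2$ independent forms. Lemma 1 gives rate $(N-2)/N=1-\frac{2}{3n(n+1)}$. ∎

## References

[1] S. Mishra, C. Fragouli, V. Prabhakaran and S. Diggavi, "Using feedback for secrecy over graphs," arXiv:1305.3051, 2013.

[2] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," IEEE Trans. Inf. Theory 57(1), 2011.

[3] Y. Buyukalp, G. Maatouk, V. Prabhakaran and C. Fragouli, "Untrusting network coding," in Proc. NetCod, 2012.

[4] T. Cui, T. Ho and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," IEEE Trans. Inf. Theory 59(1), 2013.

[5] W. Huang, T. Ho, M. Langberg and J. Kliewer, "Reverse edge cut-set bounds for secure network coding," arXiv:1401.7085, 2014.

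[6] N. B. Shah, K. V. Rashmi and K. Ramchandran, "Distributed secret dissemination across a network," arXiv:1207.0120, 2012.

[7] R. Sayyari and M. Langberg, "Secure (multiple) key-cast over networks: Multiple eavesdropping nodes," arXiv:2605.12209, 2026.

[8] Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang and D. Zvada, "Key relay and secure network coding: One-shot equivalence and separation on undirected networks," arXiv:2611.16776, 2026.

[9] A. Shamir, "How to share a secret," Commun. ACM 22(11), 1979.

[10] Z. Jia, H. Sun and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," IEEE Trans. Inf. Theory 65(9), 2019.

[11] R. Koetter and M. Médard, "An algebraic approach to network coding," IEEE/ACM Trans. Netw. 11(5), 2003.

[12] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," IEEE Trans. Inf. Theory 35(1), 1989.

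[13] A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," IEEE Trans. Inf. Theory 56(8), 2010.

[14] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[15] K. Jain, V. V. Vazirani and G. Yuval, "On the capacity of multiple unicast sessions in undirected graphs," IEEE Trans. Inf. Theory 52(6), 2006.
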